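# Estimating the dynamics of a high-dimensional spatio–temporal model with a latent spatial matrix: exact minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *stationary spatial dynamic panel data* (*SDPD*) model writes a $p$-variate time series as a spatial mixture of $p$ autoregressions. Parrella (2016) proposed it, with an unknown spatial matrix, as a substitute for the vector autoregression (*VAR*) that stays estimable when $p$ exceeds the series length $T$. We determine how far this holds for the dynamic coefficients, which are the eigenvalues of the autoregressive matrix $A$. For Gaussian errors, an unrestricted spatial matrix and every $T\le 2p$, we find the minimax rate for the moments $p^{-1}\operatorname{tr}A^k$, with no logarithmic gap. The rate has a phase transition at $T=p$. With cross-correlated errors, the critical window has width $p^{1/2}$ and the critical rate is $p^{-1/2}$. With cross-uncorrelated errors, they are $p^{1/3}$ and $p^{-2/3}$. The first result holds for all uniformly stable VAR(1) models, whatever the innovation covariance. The optimal estimators are explicit functions of the null space of the data matrix.

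## 1 Introduction

Spatial dynamic panel models describe many interacting series with few parameters. Lee and Yu (2010) study the version with scalar coefficients, and Dou, Parrella and Yao (2016) let the coefficients vary with the location. Parrella (2016) constrains the latter model to obtain the *stationary SDPD* model

$$[I_p-D(\lambda_0)W]\,y_t=D(\lambda_1)[I_p-D(\lambda_0)W]\,y_{t-1}+\varepsilon_t .\tag{1.1}$$

Here $y_t\in\mathbb R^p$ is observed for $t=1,\dots,T$, the *spatial matrix* $W$ has zero diagonal, and $D(\lambda)$ is the diagonal matrix with diagonal $\lambda$. With $S=I_p-D(\lambda_0)W$, the reduced form is

$$y_t=Ay_{t-1}+\varepsilon_t^*,\qquad A=S^{-1}D(\lambda_1)S,\qquad \Omega=\operatorname{var}(\varepsilon_t^*).\tag{1.2}$$

Parrella's theory takes $W$ as known. Her most far-reaching proposal is to treat $W$ as *latent*. Model (1.1) then covers every stable VAR(1) that is diagonalizable over the reals, and she suggests that it can still be estimated when $p>T$. The support for this is a simulation study.

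When $W$ is latent, $\lambda_0$ cannot be separated from it and $\lambda_1$ is defined only up to order. What remains of the original $2p$ coefficients is the distribution of the $\lambda_{1i}$, or equivalently its moments

$$\mu_k=\frac1p\sum_{i=1}^p\lambda_{1i}^k=\frac1p\operatorname{tr}A^k .$$

The number $\mu_k$ is also the average response of a location to its own reduced-form shock after $k$ periods. We ask how well it can be estimated in the presence of order $p^2$ unrestricted nuisance parameters.

Liu, Aue and Paul (2015) and Bhattacharjee and Bose (2016) derive limiting spectra of sample autocovariance matrices. The closest work on the inverse problem is Namdari, Aue and Paul (2025). They assume that the coefficient matrices and the innovation covariance share an orthonormal eigenbasis, and prove consistency when $p/T$ converges and the spectrum lies on a known finite grid. Vu, Lokhov and Vuffray (2025) estimate powers of $A$ entrywise when $A$ is symmetric and $\Omega$ is scalar. These assumptions fail for a general $W$. For independent observations, Kong and Valiant (2017) estimate spectral moments of a covariance matrix from few samples, while Eldan (2015) shows that an entry of its inverse can require order $p$ samples.

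We prove that, for all $T\le2p$, the minimax absolute error for $\mu_k$ has the order

$$\psi_{\rm unc}=\frac{(p-T)_+}{p}+\frac1{\sqrt{p\,\max(T-p,\;p^{1/3})}},\qquad 
\psi_{\rm cor}=\frac{(p-T)_+}{p}+\frac1{\max(T-p,\;p^{1/2})}\tag{1.3}$$

for cross-uncorrelated and cross-correlated errors $\varepsilon_t$, respectively. This has three consequences.

First, the dynamics can be recovered with $p>T$, but only if $p-T=o(p)$. At $T=p$, where the least squares estimator of $A$ is not defined, the errors are $p^{-2/3}$ and $p^{-1/2}$.

Second, once $T-p$ is a fixed fraction of $p$, the error is of order $1/p$. This is the parametric rate for $pT$ scalar observations, so not knowing $W$ costs only a constant.

Third, cross-correlation of the errors changes the critical exponents, but nothing further is lost by dropping the SDPD structure altogether. The rate $\psi_{\rm cor}$ is attained also when $A$ has complex eigenvalues or Jordan blocks, two cases that Parrella left open.

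Section 2 shows how the null space of the data identifies the moments. Section 3 gives the estimators, and section 4 states the upper and lower bounds. The proofs are in the Appendix.

## 2 The stationary SDPD model with a latent spatial matrix

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $*$ for convolution on $\mathbb Z$. Constants $c,C$ and $\varrho\in(\rho,1)$ may change from line to line. They depend only on the numbers $\rho,\kappa$ in assumptions A1–A4 of section 4. The $T\times T$ lag matrix $L_l$ has entries $(L_l)_{st}=1\{s-t=l\}$.

Fix an integer $8\le m<T$ with $n=T-m\le p$. Keep the first $n$ series and discard the other $r=p-n$. The resulting $n\times T$ data matrix $Y$ has a null space $\mathcal N\subset\mathbb R^T$ of dimension $m$, with projector

$$\Pi=I_T-Y^\top(YY^\top)^{-1}Y .$$

Multiplying $y_t$ by an invertible lower triangular matrix leaves $\Pi$ unchanged. In studying $\Pi$ we may therefore assume $\Omega=I_p$. Assumption A2 then reads $\|A^k\|\le\kappa\rho^k$.

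For the analysis, append $m$ independent standard Gaussian white noises to $y_t$. This gives a VAR with matrix $\tilde A=A\oplus0$ and autocovariances $\tilde\Gamma_l=\tilde A^l\tilde\Gamma_0=\tilde\Gamma_{-l}^\top$ for $l\ge0$. Deleting the $r$ discarded series leaves a $T$-variate process. Let $\Gamma_l$ be its autocovariances and $Z$ its $T\times T$ data matrix. Its spectral density is bounded above and below, so

$$cI\preceq\operatorname{var}(Z)=\sum_l\Gamma_l\otimes L_l\preceq CI,\qquad\|\Gamma_l\|\le C\rho^{|l|},\tag{2.1}$$

where matrices are vectorized by rows. By Lemma 1, we can fix positive definite matrices $Q,G$ with

$$Q^{-1}=T^{-1}E(ZGZ^\top),\qquad G^{-1}=T^{-1}E(Z^\top QZ),\qquad\operatorname{tr}G=T .\tag{2.2}$$

This is an operator scaling in the sense of Gurvits (2004). Define

$$\theta_k=T^{-1}\operatorname{tr}A^k,\qquad\nu_l=T^{-1}\operatorname{tr}(Q\Gamma_l),\qquad\eta_{lj}=T^{-1}\operatorname{tr}(Q\Gamma_lQ\Gamma_j),$$

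and let $\gamma$ be the convolution inverse of the even sequence $\nu$. We shall see that a random vector in $\mathcal N$, viewed as a time series, has autocorrelations close to $\gamma_l$.

### 2.1 Identification of the moments with cross-uncorrelated errors

**Theorem 1.** *Under A1 and A4, uniformly in $k\ge1$,*

$$\theta_k=\sum_{l\in\mathbb Z}\gamma_l\,\nu_{k+|l|}+O\Big(\frac{r+1}{T}\Big).$$

**Remark 1:** Since $\gamma$ determines $\nu$, the autocorrelations of the null space determine all the moments. The spatial matrix does not have to be estimated.

### 2.2 Identification of the moments with cross-correlated errors

With cross-correlated errors, $\gamma$ is no longer enough. The missing information lies in the fluctuations of the lead–lag cross-correlations between different null vectors. For $T\times T$ matrices put

$$\tau(B)=T^{-1}\operatorname{tr}(BG),\qquad\langle B,B'\rangle=T^{-1}\operatorname{tr}(B^\top GB'G),$$

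$$\mathcal HB=B-\sum_{l,j}\eta_{lj}\langle L_{-l},B\rangle L_j+\langle I,B\rangle I .\tag{2.3}$$

The operator $\mathcal H$ is positive definite by Lemma 1. For $k,j\ge1$, define

$$N_k=L_k-L_{-k},\qquad K_{kj}=\langle\mathcal H^{-1}N_k,N_j\rangle .$$

**Theorem 2.** *Under A1 and A2, uniformly in $k\ge1$,*

$$\sum_{j\ge1}K_{kj}\,\theta_j=-2\sum_{a=1}^k\gamma_a\gamma_{k-a}+O\Big(\frac{r+1}{T}\Big).$$

**Remark 2:** To leading order, $K$ is the covariance matrix of the variables $\sqrt T\,v_1^\top N_kv_2$, where $v_1,v_2$ are random orthonormal vectors in $\mathcal N$. Hence both sides of this linear system can be estimated from $\Pi$.

## 3 Estimation procedure

Let $p/2\le T\le2p$ and $J=\lceil(\log p)^2\rceil$.

1. If the errors are known to be cross-uncorrelated, take $m=\max(T-p,\lceil p^{1/3}\rceil)$. Otherwise take $m=\max(T-p,\lceil p^{1/2}\rceil)$. Compute $\Pi$, and set $\hat\gamma_l=m^{-1}\operatorname{tr}(\Pi L_l)$ for $|l|\le J$ and $\hat\gamma_l=0$ for $|l|>J$.

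2. In the cross-uncorrelated case, let $\hat\nu_l$ be the Fourier coefficients of $1/\sum_l\hat\gamma_le^{il\omega}$, and set $\hat\theta_k=\sum_l\hat\gamma_l\hat\nu_{k+|l|}$.

3. In the general case, set $\hat\theta=\hat K^{-1}\hat b$, where for $1\le k,j\le J$
$$\hat K_{kj}=\frac{T-1}{m(m-1)}\operatorname{tr}(\Pi N_k\Pi N_j^\top),\qquad\hat b_k=-2\sum_{a=1}^k\hat\gamma_a\hat\gamma_{k-a}.$$

4. Truncate $(T/p)\hat\theta_k$ to $[-1,1]$. Call the result $\hat\mu_k^{\rm unc}$ after step 2 and $\hat\mu_k^{\rm cor}$ after step 3.

If a required inverse does not exist, or if $T<p/2$, the estimate is zero.

**Remark 3:** The null space supplies $m$ series of length $T$, which gives an error $(Tm)^{-1/2}$ for $\gamma$. It supplies about $m^2$ pairs, which gives an error $1/m$ for $K$. Each discarded series raises $m$ by one and adds a bias of order $1/p$. Balancing these terms gives the choices in step 1.

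## 4 Theoretical results

Fix $\rho\in(0,1)$ and $\kappa>1$. The estimators do not use these numbers. We consider the following assumptions.

- **A1)** The process $y_t=Ay_{t-1}+\varepsilon_t^*$ is stationary, and the $\varepsilon_t^*$ are independent $N(0,\Omega)$ with $\Omega$ nonsingular.
- **A2)** $\|\Omega^{-1/2}A^k\Omega^{1/2}\|\le\kappa\rho^k$ for all $k\ge0$.
- **A3)** Model (1.1) holds with $S$ invertible and $\lambda_1\in[-\rho,\rho]^p$, and the correlation matrix of $\varepsilon_t$ has condition number at most $\kappa^2$.
- **A4)** A3 holds and $\operatorname{var}(\varepsilon_t)$ is diagonal.

If $R_\varepsilon$ is the correlation matrix in A3, the norm in A2 equals $\|R_\varepsilon^{-1/2}D(\lambda_1)^kR_\varepsilon^{1/2}\|$. Thus A3 implies A2. Let $\mathcal P_{\rm var}\supset\mathcal P_{\rm cor}\supset\mathcal P_{\rm unc}$ be the classes defined by A1 together with A2, A3 and A4, respectively. None of them bounds $W$, $\lambda_0$ or the condition number of $\Omega$.

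Each class is closed under invertible linear maps of $y_t$. Indeed, any invertible $S$ can be given a unit diagonal by permuting and rescaling its rows, and this only permutes and rescales the equations in (1.1).

**Theorem 3.** *There are $C,p_0$ such that, for $p\ge p_0$, $1\le T\le2p$ and $1\le k\le J$,*

$$\sup_{\mathcal P_{\rm unc}}E|\hat\mu_k^{\rm unc}-\mu_k|\le C\psi_{\rm unc},\qquad\sup_{\mathcal P_{\rm var}}E|\hat\mu_k^{\rm cor}-\mu_k|\le C\psi_{\rm cor}.$$

### 4.1 Optimality in high-dimensional setups

**Theorem 4.** *For each $k\ge1$ there is $c_k>0$ such that, for $p\ge p_0$ and $1\le T\le2p$, every estimator $\check\mu$ based on $y_1,\dots,y_T$ satisfies*

$$\sup_{\mathcal P_{\rm unc}}E|\check\mu-\mu_k|\ge c_k\psi_{\rm unc},\qquad\sup_{\mathcal P_{\rm cor}}E|\check\mu-\mu_k|\ge c_k\psi_{\rm cor}.$$

Hence $\psi_{\rm unc}$ is the minimax rate over $\mathcal P_{\rm unc}$, and $\psi_{\rm cor}$ is the minimax rate over both $\mathcal P_{\rm cor}$ and $\mathcal P_{\rm var}$. The next statement concerns the ordered coefficients $\lambda_{1(1)}\le\dots\le\lambda_{1(p)}$.

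**Corollary 1.** *Let $p\to\infty$ and $T=T(p)$. Over either $\mathcal P_{\rm unc}$ or $\mathcal P_{\rm cor}$, estimators with*

$$\sup E\,\frac1p\sum_{i=1}^p|\hat\lambda_{(i)}-\lambda_{1(i)}|\to0$$

*exist if and only if $\liminf T/p\ge1$.*

The least favourable matrices $S$ in Theorem 4 are badly conditioned, which model (1.1) allows. The lower bounds do not address the smaller model with a bounded condition number. The upper bounds use Gaussianity, and we do not treat $T/p\to\infty$.

## Appendix

We use three standard facts.

**(F1)** *Linear Blaschke–Petkantschin formula* (Schneider and Weil, 2008, Theorem 7.2.1). Let $M$ be a nondegenerate centred Gaussian $(T-d)\times T$ matrix. The law of its null space has a density with respect to the uniform law. At a subspace with orthonormal basis $V$, this density is proportional to $\det\operatorname{var}(MV)^{-1/2}\,E[\det(MM^\top)^{d/2}\mid MV=0]$.

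**(F2)** *Concentration* (Meckes, 2019, Chapter 5). Let $U$ be uniform on $SO(N)$, $N\ge3$, or on the orthonormal $d$-frames of $\mathbb R^N$, $d<N$. If $f$ is $\ell$-Lipschitz for the geodesic Frobenius distance, then $Ee^{f-Ef}\le e^{C\ell^2/N}$.

**(F3)** *Variational formula.* $\log E_0e^f=\sup_\sigma\{E_\sigma f-\mathrm{KL}(\sigma\|P_0)\}$ for bounded $f$.

Write $L(a)=\sum_la_lL_l$ and $\check Z=Q^{1/2}ZG^{1/2}$, and let $\Lambda(B)=T^{-1}E(\check ZB\check Z^\top)$.

**Lemma 1.**

*(a) System (2.2) has a solution. The spectra of $Q,G$ lie in $[c,C]$, $G^{-1}=L(\nu)$, and $|\gamma_l|\le C\varrho^{|l|}$.*

*(b) If $|a_l|,|b_l|\le C\varrho^{|l|}$, then $\|L(a)L(b)-L(a*b)\|_*\le C$. Moreover, for all $l,k$,*

$$\tau(L_lL(a))=(a*\gamma)_{-l}+O(1/T),\qquad\langle L_l,L_k\rangle=(\gamma*\gamma)_{l-k}+O((1+|l|)/T).$$

*(c) For a constant $c_0\in(0,1)$, we have $\Lambda(B)=c_0T^{-1}\operatorname{tr}(B)I+(1-c_0)\Lambda_1(B)$. Here $\Lambda_1(B)=T^{-1}E(Z_1BZ_1^\top)$ for a random matrix with $EZ_1Z_1^\top=EZ_1^\top Z_1=TI$.*

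*(d) $\mathcal H$ is self-adjoint for $\langle\cdot,\cdot\rangle$ with spectrum in $[c,C]$, and $\|\mathcal H^{-1}B\|\le C\|B\|$.*

**Proof.** (a) For $G\succeq0$ of trace $T$, define $Q$ by the first equation in (2.2). Define a new $G$ by the second, and rescale it to trace $T$. By (2.1), both outputs have spectra in $[c,C]$ and the map is continuous. Brouwer's theorem gives a fixed point, at which $T^{-1}E(Z^\top QZ)=sG^{-1}$ for a scalar $s$. Multiplying by $G$ and taking traces gives $s=1$.

The second equation says that $G^{-1}=L(\nu)$. The function $\sum\nu_lz^l$ is bounded and analytic on a fixed annulus, and it is at least $c$ on the unit circle. Its reciprocal is therefore bounded on a smaller fixed annulus, which gives the decay of $\gamma$.

(b) The matrix $L_lL_j-L_{l+j}$ has norm at most one and rank at most $\min(|l|,|j|)$. This proves the first claim, and hence $\|G-L(\gamma)\|_*\le C$. Replace $G$ by $L(\gamma)$ in the two traces, multiply out in the same way, and use $T^{-1}\operatorname{tr}(L_lL(b))=(1-|l|/T)_+b_{-l}$.

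(c) Since $\operatorname{var}(\check Z)\succeq c_0I$, we can write $\check Z=\sqrt{c_0}Z_0+\sqrt{1-c_0}Z_1$ in law, with $Z_0$ standard Gaussian and independent of $Z_1$. By (2.2), $E\check Z\check Z^\top=E\check Z^\top\check Z=TI$, and the claim follows.

(d) Put $\check B=G^{1/2}BG^{1/2}$. Then $\Lambda(\check B)=\sum_j\langle L_j,B\rangle Q^{1/2}\Gamma_jQ^{1/2}$, so

$$\langle\mathcal HB,B'\rangle=\langle B,B'\rangle-T^{-1}\operatorname{tr}\{\Lambda(\check B)^\top\Lambda(\check B')\}+\langle I,B\rangle\langle I,B'\rangle .$$

This form is symmetric and bounded. By Cauchy–Schwarz, $\Lambda_1$ does not increase the Frobenius norm. So $\Lambda$ fixes $I$, preserves traces, and contracts traceless matrices by the factor $1-c_0$. For the orthogonal decomposition $B=\tau(B)G^{-1}+B_0$, this gives

$$\langle\mathcal HB,B\rangle\ge c_0\langle B_0,B_0\rangle+(\tau(B)+\langle I,B_0\rangle)^2\ge c\langle B,B\rangle .$$

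Finally, (2.3) gives $\|B-\mathcal HB\|\le C\langle B,B\rangle^{1/2}$. Apply this to $\mathcal H^{-1}B$. $\square$

We next put random coordinates on $\mathcal N$. Let $R_d$ be the square root of the Gram matrix of $d$ independent $N(0,I_T/T)$ vectors. Multiply a uniformly chosen orthonormal basis of $\mathcal N$ on the right by an independent copy of $R_m$. The resulting columns $v_1,\dots,v_m$ are exchangeable, so it will suffice to study $V=(v_1,\dots,v_8)$.

We have $V=V^\circ R$, where $V^\circ$ is a uniform orthonormal 8-frame in $\mathcal N$ and $R$ is an independent copy of $R_8$. Let $Z_*$ be $Z$ without eight of its appended rows. Then $\operatorname{span}(V)$ has the law of the null space of $Z_*$. This reduces every value of $m$ to a null space of dimension eight.

Put $\epsilon=T^{-1/2}$. We write $\mathcal O(a)$ for a random quantity whose $L^s$ norm is at most $C_sa$, for each fixed $s$ and large $T$. Wishart moment bounds give $R-I=\mathcal O(\epsilon)$ and $R^{-1}=\mathcal O(1)$.

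**Lemma 2.** *Let $\Sigma(V)=\sum_l\Gamma_l\otimes V^\top L_lV$. The density $q$ of $V$ on $\mathbb R^{T\times8}$ is proportional to $e^{-\Psi}\Phi$, where*

$$\Psi(V)=\tfrac12\log\det\Sigma(V)-\tfrac T2\log\det V^\top V+\tfrac T2\operatorname{tr}V^\top V$$

*and $\Phi$ depends only on $\operatorname{span}(V)$. For $1\le j\le4$, the $j$-th derivatives of $\log\Phi$ in directions of unit Frobenius norm are bounded by $C\|(V^\top V)^{-1}\|^{j/2}$. Also $\max\Phi\le C\min\Phi$.*

**Proof.** Apply (F1) to $Z_*$ and set $\Phi(V)=E[\det(Z_*Z_*^\top)^4\mid Z_*V=0]$. The density of $V$ is the $N(0,I/T)$ density times the density of its span. The latter is proportional to $\det(V^\top V)^{(T-8)/2}\det\operatorname{var}(Z_*V)^{-1/2}\Phi(V)$. Since $\det\Sigma(V)=\det\operatorname{var}(Z_*V)\det(V^\top V)^8$, the formula follows.

As $\Phi$ depends only on the span, it suffices to bound derivatives at an orthonormal $V_0$. Complete it to an orthogonal matrix $(V_0,V_1)$, and let $M=Z_*V_1$, a square matrix. Near $V_0$,

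$$\Phi(V)=\det(V^\top V)^4\det(V_0^\top V)^{-8}\,E[(\det M)^8\mid Z_*V=0].$$

The first two factors have bounded derivatives. The conditional covariance of $Z_*$ is

$$\operatorname{var}(Z_*)-\sum_{l,j}\sum_{a,b\le8}\Gamma^*_lS_{ab}\Gamma_j^{*\top}\otimes(L_lv_a)(L_jv_b)^\top,$$

where the $\Gamma_l^*$ are the autocovariances for $Z_*$ and the $S_{ab}$ are the blocks of $\operatorname{var}(Z_*V)^{-1}$. By (2.1), each derivative of order one to four of the conditional covariance of $M$ thus has the form $\sum_iC_i\otimes x_ix_i'^\top$, with $\sum_i\|C_i\||x_i||x_i'|\le C$.

Differentiating the Gaussian mean of a polynomial $f$ with respect to the covariance inserts $\frac12\nabla^2f$, contracted with the derivative of the covariance. The derivative of $(\det M)^8$ in the directions $a_1x_1^\top,\dots,a_Nx_N^\top$ is $(\det M)^8$ times a bounded combination of the products $\prod_ia_i^\top M^{-\top}x_{\pi(i)}$, over permutations $\pi$. Contracting the $a_i$ in pairs with the matrices $C_i$ gives factors $(M^{-\top}x)^\top C_i(M^{-\top}x')$. By Hölder's inequality it remains to show that, given $Z_*V_0=0$,

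$$E[(\det M)^8|M^{-\top}x|^N]\le C\,E(\det M)^8\qquad(|x|=1,\ N\le8).$$

Condition also on the restriction of $M$ to $x^\perp$. Let $\xi$ be the component of $Mx$ along a unit normal to $M(x^\perp)$. Then $|M^{-\top}x|=1/|\xi|$, and $|\det M|$ is a conditionally fixed multiple of $|\xi|$. By (2.1), $\xi$ is conditionally Gaussian with variance at least $c$. Hence $E|\xi|^{8-N}\le CE\xi^8$, as required.

The last claim holds because the set of orthonormal 8-frames is connected and has bounded geodesic diameter. $\square$

Define the matrices

$$X[B]=\sqrt T\,\{V^\top BV-\tau(B)I_8\}.$$

A *linear derivative* is a derivative along a vector field $V\mapsto BV\Xi$, with $B,\Xi$ deterministic and of bounded norm.

**Lemma 3.** *If $\|B\|\le C$, then $X[B]=\mathcal O(1)$. If $u$ is obtained from $\log\Phi$ by one, two or three linear derivatives, then $|Eu|\le C$ and $u-Eu=\mathcal O(\epsilon)$.*

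**Proof.** Let $U$ be a uniformly chosen orthonormal basis of $G^{-1/2}\operatorname{span}(V)$. In Lemma 2 substitute $V=G^{1/2}UM$, with $dV\propto|\det M|^{T-8}dM\,dU$, and integrate out the $8\times8$ matrix $M$. The density of $U$ relative to the uniform law $P_0$ is then proportional to $\det\check\Sigma(U)^{-1/2}\Phi(G^{1/2}U)$, where

$$\check\Sigma(U)=\operatorname{var}(\check ZU)=\sum_lQ^{1/2}\Gamma_lQ^{1/2}\otimes U^\top\check L_lU,\qquad\check L_l=G^{1/2}L_lG^{1/2}.$$

Let $\mathcal D(M)=\frac12\{\operatorname{tr}(M-I)-\log\det M\}\ge0$. Since $\operatorname{tr}\check\Sigma(U)=8T$, the density of $U$ is at most $Ce^{\mathcal D(\check\Sigma(U))}$. We claim that every law $\sigma$ on frames, with $H=\mathrm{KL}(\sigma\|P_0)$, satisfies

$$E_\sigma\mathcal D(\check\Sigma(U))\le(1-c)H+C.\tag{A.1}$$

To prove this we condition on a weak noisy observation, a device due to Eldan (2020) and El Alaoui and Montanari (2022). Let $U\sim\sigma$ and $x_l=\sqrt T(U^\top\check L_lU-\tau(L_l)I)$. By (F2) and (F3), $E\|x_l\|_F^2\le C(1+H)$. Let $\mathcal F$ be generated by the variables $x_l+\delta^{-1}(1+|l|)\xi_l$, where the $\xi_l$ are independent standard Gaussian matrices and $0<\delta<1$. Comparing with pure noise bounds the mutual information, and using the observation as a predictor bounds the conditional variance:

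$$\mathrm{MI}(U;\mathcal F)\le C\delta^2(1+H),\qquad E\|x_l-E(x_l|\mathcal F)\|_F^2\le64\delta^{-2}(1+|l|)^2 .$$

Take $R$ independent of $(U,\mathcal F)$, and let $M_{\mathcal F}$ be the conditional second moment matrix of $\sqrt T\operatorname{vec}(UR)$. This vector is standard Gaussian when $U\sim P_0$. The Gaussian maximum entropy property therefore gives

$$E\mathcal D(M_{\mathcal F})\le H+\mathrm{MI}(U;\mathcal F).$$

By Lemma 1(c) and $ER^2=I$,

$$\bar\Sigma:=E[\check\Sigma(UR)|\mathcal F]=c_0I+(1-c_0)(\Lambda_1\otimes\mathrm{id})(M_{\mathcal F}).$$

The map $\Lambda_1\otimes\mathrm{id}$ is positive, unital and trace preserving. So the eigenvalues of its output are doubly stochastic averages of those of its input. Convexity gives $\mathcal D(\bar\Sigma)\le(1-c_0)\mathcal D(M_{\mathcal F})$.

The conditional variance bound, (2.1) and $R-I=\mathcal O(\epsilon)$ give $E\|\check\Sigma(U)-\bar\Sigma\|_F^2\le C\delta^{-2}$. Both matrices have spectra in $[c,C]$. On that set $\mathcal D$ has bounded Hessian and $\|\nabla\mathcal D\|_F^2\le C\mathcal D$, so

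$$\mathcal D(\check\Sigma(U))\le(1+\delta)\mathcal D(\bar\Sigma)+C\delta^{-1}\|\check\Sigma(U)-\bar\Sigma\|_F^2 .$$

The left side of (A.1) is thus at most $(1+\delta)(1-c_0)\{H+C\delta^2(1+H)\}+C\delta^{-3}$. A small constant $\delta$ proves (A.1).

By (A.1) and (F3), the actual density of $U$ is bounded in $L^{1+c}(P_0)$. By Hölder's inequality and (F2), $f(U)-E_0f=\mathcal O(\epsilon)$ for every $C$-Lipschitz $f$. In particular $U^\top GU=I+\mathcal O(\epsilon)$. We may realize $V^\circ$ as $G^{1/2}U(U^\top GU)^{-1/2}$, a Lipschitz function of $U$, and the first assertion follows. For the second, Lemma 2 shows that $u$ is bounded and Lipschitz on orthonormal frames, and that $u(V^\circ R)-u(V^\circ)=\mathcal O(\epsilon)$. $\square$

The next lemma uses integration by parts, as in the loop equations of random matrix theory. A *monomial* is a product of boundedly many entries $X_{ab}[B]$ with $\|B\|\le C$. It is *unpaired* if some unordered pair $\{a,b\}$, possibly with $a=b$, indexes an odd number of its factors. A *polynomial* is a combination of monomials whose coefficients have bounded absolute sum. We write $P_s$ for any such combination of matrix products $X[B_1]\cdots X[B_s]$.

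**Lemma 4.** *Let $\|B\|\le C$ and $B^\sharp=G\mathcal H^{-1}B$. Let $\partial_{ab}$ be the linear derivative that moves $v_a$ in the direction $B^\sharp v_b$, and put*

$$\Upsilon_{ab}=\sqrt T\,X_{ab}[B]+1\{a=b\}\operatorname{tr}B^\sharp+\partial_{ab}\log q .$$

*Suppose $\phi$ is smooth on matrices of full rank, and $\phi$ and its gradient grow polynomially in $\|V\|+\|(V^\top V)^{-1}\|$. Then, for large $T$,*

$$E(X_{ab}[B]\phi)=\epsilon E(\partial_{ab}\phi+\Upsilon_{ab}\phi),\tag{A.2}$$

$$\Upsilon_{ab}=(P_2)_{ab}+\epsilon(P_3)_{ab}+\partial_{ab}\log\Phi+\mathcal O(\epsilon^2).\tag{A.3}$$

*Moreover, for a monomial $M$:*

1. *if $M$ is unpaired, and in particular if its degree is odd, then $EM=O(\epsilon)$;*
2. *if $M$ is unpaired and of even degree, then $EM=O(\epsilon^2)$;*
3. *if $M$ has even degree and $u$ is obtained from $\log\Phi$ by one or two linear derivatives, then $E[M(u-Eu)]=O(\epsilon^2)$.*

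**Proof.** Put $\Xi=e_be_a^\top$. The field $B^\sharp V\Xi$ has divergence $\operatorname{tr}B^\sharp\operatorname{tr}\Xi$, so (A.2) is integration by parts. A cutoff in $\operatorname{tr}V^\top V+\operatorname{tr}(V^\top V)^{-1}$ and the Wishart moment bounds show that there is no boundary term. Next,

$$\partial_{ab}\Psi=\operatorname{tr}\Big\{\Sigma(V)^{-1}\sum_l\Gamma_l\otimes V^\top L_lB^\sharp V\Xi\Big\}+T\operatorname{tr}\{(I-(V^\top V)^{-1})V^\top B^\sharp V\Xi\}.$$

Insert $V^\top B'V=\tau(B')I+\epsilon X[B']$ for each matrix $B'$ that occurs. In particular, $\Sigma(V)=Q^{-1}\otimes I+\epsilon\sum_j\Gamma_j\otimes X[L_j]$. Now expand the inverses by the resolvent identity.

- The term of order zero is $T\sum_l\nu_l\tau(L_lB^\sharp)\operatorname{tr}\Xi=\operatorname{tr}B^\sharp\operatorname{tr}\Xi$.
- The term of order one is
$$\sqrt T\,X_{ab}\Big[G^{-1}B^\sharp-\sum_{l,j}\eta_{lj}\tau(L_lB^\sharp)L_j+\tau(B^\sharp)I\Big],$$
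which equals $\sqrt T\,X_{ab}[B]$ by (2.3).
- The term of order $s=2,3$ is $T\epsilon^s(P_s)_{ab}$. Its coefficients are summable by (2.1).

The remainder is $T\,\mathcal O(\epsilon^4)$, by Lemma 3 and $\|\Sigma(V)^{-1}\|\le C\|(V^\top V)^{-1}\|$. This proves (A.3).

Now let $M=X_{ab}[B]M'$. The derivative $\epsilon\,\partial_{ab}X_{cd}[B']$ is a constant plus $\epsilon$ times a homogeneous polynomial of degree one. The constant vanishes unless $\{c,d\}=\{a,b\}$. Hence (A.2), (A.3) and Lemma 3 give

$$E(M\phi)=\sum_{M''}c_{M''}E(M''\phi)+\epsilon E(\mathsf p\,\phi)+\epsilon E(M'\partial_{ab}\phi)+O(\epsilon^2\|\phi\|_{L^2}).$$

Here each $M''$ is $M$ with two factors indexed by $\{a,b\}$ removed, the $c_{M''}$ are bounded, and $\mathsf p$ is a polynomial of parity opposite to that of $M$.

If $M$ is unpaired, so is each $M''$. Taking $\phi=1$, induction on the degree proves point 1. Point 2 follows by the same induction, since then $E\mathsf p=O(\epsilon)$ by point 1. For point 3, take $\phi=u-Eu=\mathcal O(\epsilon)$. By Lemma 3, $\partial_{ab}\phi$ is a bounded constant plus $\mathcal O(\epsilon)$. As $M'$ has odd degree, $E(M'\partial_{ab}\phi)=O(\epsilon)$. Induction reduces the claim to $E\phi=0$. $\square$

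**Lemma 5.** *For $8\le m<T$, large $T$, $|l|\le J$ and $1\le k,j\le J$,*

$$E(\hat\gamma_l-\gamma_l)^2\le\frac C{Tm},\qquad E(\hat K_{kj}-K_{kj})^2\le\frac C{m^2}.$$

**Proof.** Define $X_{ab}[B]$ for all $a,b\le m$ by the same formula as before. We have

$$\hat\gamma_l-\tau(L_l)=\epsilon\,E\Big(m^{-1}\sum_aX_{aa}[L_l]\,\Big|\,\mathcal N\Big).$$

By point 2 of Lemma 4, $E(X_{11}[L_l]X_{22}[L_l])=O(\epsilon^2)$. Jensen's inequality and exchangeability bound the second moment of the display by $C\epsilon^2(m^{-1}+\epsilon^2)$. Since $\tau(L_l)=\gamma_l+O(1/T)$, the first bound follows.

For $a\ne b$, put $h_{ab}=X_{ab}[N_k]X_{ab}[N_j]-K_{kj}=h_{ba}$. Because $N_k$ is antisymmetric, $v_1^\top N_kv_2$ is $\det R_2$ times the same form at a uniform orthonormal pair in $\mathcal N$. Since $E(\det R_2)^2=(T-1)/T$, we get $E(h_{ab}|\mathcal N)=\hat K_{kj}-K_{kj}$. Averaging over pairs gives

$$E(\hat K_{kj}-K_{kj})^2\le C\{m^{-2}Eh_{12}^2+m^{-1}|Eh_{12}h_{32}|+|Eh_{12}h_{34}|\}.$$

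Lemma 3 gives $Eh_{12}^2\le C$. It remains to show that $Eh_{12}h_{32}=O(\epsilon^2)$ and $Eh_{12}h_{34}=O(\epsilon^4)$.

Use Lemma 4 with $B=N_k$, and write $X'=X[N_j]$. Since $\tau(B^{\sharp\top}N_j)=K_{kj}$, applying (A.2) to $X'_{12}\phi$ gives

$$E(h_{12}\phi)=\epsilon E(X'_{12}\partial_{12}\phi+\zeta_{12}\phi),\qquad\zeta_{12}=X_{22}[B^{\sharp\top}N_j]+X'_{12}\Upsilon_{12}.\tag{A.4}$$

The variable $u_{12}=\partial_{12}\log\Phi$ is odd in $v_2$, so it is centred and $\mathcal O(\epsilon)$. By (A.3),

$$\zeta_{12}=\zeta^0_{12}+\epsilon X'_{12}(P_3)_{12}+X'_{12}u_{12}+\mathcal O(\epsilon^2),$$

where $\zeta_{12}^0$ is a polynomial with monomials of the types $X_{22}$ and $X_{12}X_{1c}X_{c2}$. Now $h_{32}$ does not involve $v_1$, and $\zeta^0_{12}h_{32}$ is odd. Thus (A.4) and point 1 give $Eh_{12}h_{32}=O(\epsilon^2)$.

Applying (A.4) to the pair $(1,2)$ and then to the pair $(3,4)$ gives

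$$Eh_{12}h_{34}=\epsilon^2E(\zeta_{12}\zeta_{34})+\epsilon^2E(X'_{12}X'_{34}\,\partial_{34}\partial_{12}\log q).$$

We show that both expectations are $O(\epsilon^2)$.

In each monomial of $\zeta^0_{12}$, some pair contained in $\{1,2\}$ occurs an odd number of times. Every factor in $\zeta^0_{34}$ has an index in $\{3,4\}$. So the monomials of $\zeta_{12}^0\zeta_{34}^0$ are unpaired and of even degree, and point 2 applies. The products of a $\zeta^0$ term with a $P_3$ term are handled by point 1, and those with a $u$ term by point 3. All other products are $\mathcal O(\epsilon^2)$. This settles the first expectation.

For the second, note that $\partial_{34}\partial_{12}\operatorname{tr}V^\top V=0$ and

$$\partial_{34}\partial_{12}\log\det\Sigma=\operatorname{tr}(\Sigma^{-1}\partial_{34}\partial_{12}\Sigma)-\operatorname{tr}(\Sigma^{-1}\partial_{34}\Sigma\;\Sigma^{-1}\partial_{12}\Sigma).$$

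The same formula holds with $I_T\otimes V^\top V$ in place of $\Sigma$. Expand as in Lemma 4. The term of order $s$ is a summable combination of expressions $T\epsilon^s\operatorname{tr}(e_ae_b^\top P\,e_ce_d^\top P')=T\epsilon^sP_{bc}P'_{da}$. Here $\{a,b\}=\{1,2\}$, $\{c,d\}=\{3,4\}$, and $P,P'$ are products of matrices $X[\cdot]$ of total length $s$. Such an expression vanishes if either product is empty. Therefore

$$\partial_{34}\partial_{12}\log q=\mathsf p_2+\epsilon\,\mathsf p_3+\partial_{34}\partial_{12}\log\Phi+\mathcal O(\epsilon^2),$$

where $\mathsf p_2$ has monomials of the types $X_{13}X_{24}$ and $X_{14}X_{23}$, and $\mathsf p_3$ is homogeneous of degree three. The third term is odd in $v_2$, hence centred. After multiplication by $X'_{12}X'_{34}$, the first three terms have mean $O(\epsilon^2)$ by points 2, 1 and 3, respectively. $\square$

**Proof of Theorem 1.** We begin under A1 and A2 alone. Let $F=\frac12\gamma_0I+\sum_{l\ge1}\gamma_l\tilde A^l$ and

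$$\tilde Q^{-1}=\sum_l\gamma_l\tilde\Gamma_l=F\tilde\Gamma_0+\tilde\Gamma_0F^\top.\tag{A.5}$$

This is an integral of the spectral density against a weight in $[c,C]$, so its spectrum lies in $[c,C]$. By Lemma 1(b), $Q^{-1}=\sum_l\tau(L_l)\Gamma_l$ is within $C/T$, in operator norm, of a principal submatrix of $\tilde Q^{-1}$ with $r$ rows removed. The inverse of that submatrix, padded with zeros, differs from $\tilde Q$ by a bounded matrix of rank at most $r$. Hence $Q$, padded with zeros, is within $C(r+1)$ of $\tilde Q$ in nuclear norm.

Put $\alpha=(r+1)/T$. We may thus replace $Q,\Gamma$ by $\tilde Q,\tilde\Gamma$ in $\nu_l$ and $\eta_{lj}$, with errors $O(\alpha\rho^{|l|})$ and $O(\alpha\rho^{|l|+|j|})$. In particular, for $k\ge1$,

$$s_k:=\sum_l\gamma_l\nu_{k+|l|}=2T^{-1}\operatorname{tr}(\tilde Q\tilde A^kF\tilde\Gamma_0)+O(\alpha\rho^k).\tag{A.6}$$

Under A4 the process is a linear image of independent scalar series, so all its autocovariances are symmetric. Then $2F\tilde\Gamma_0=\tilde Q^{-1}$, and (A.6) gives $s_k=\theta_k+O(\alpha)$. $\square$

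**Proof of Theorem 2.** Let $\beta_l=\operatorname{sign}(l)\gamma_l$ and $B=L(\nu)L(\beta)$, so that $GB=L(\beta)$. We show that

$$\Big\|\mathcal HB+\sum_{j\ge1}\theta_jN_j\Big\|_*\le C(r+1).\tag{A.7}$$

With $f(z)=\gamma_0/2+\sum_{l\ge1}\gamma_lz^l$, the odd sequence $\beta*\gamma$ has generating function $f(z)^2-f(1/z)^2$. Hence $(\beta*\gamma)_k=\sum_{a=1}^k\gamma_a\gamma_{k-a}$ for $k\ge1$. Also, by (A.5),

$$\sum_l(\beta*\gamma)_l\tilde\Gamma_l=F^2\tilde\Gamma_0-\tilde\Gamma_0(F^\top)^2=F\tilde Q^{-1}-\tilde Q^{-1}F^\top .$$

Antisymmetry of $L(\beta)$ gives $\langle I,B\rangle=0$. Lemma 1(b) gives $\langle L_{-l},B\rangle=-(\beta*\gamma)_l+O(1/T)$ and $\|B-L(\nu*\beta)\|_*\le C$. By (2.3), $\mathcal HB$ is therefore within $C(r+1)$, in nuclear norm, of $L(w)$, where

$$w_j=(\nu*\beta)_j+T^{-1}\operatorname{tr}\{(\tilde QF-F^\top\tilde Q)\tilde\Gamma_j\}.$$

The sequence $w$ is odd. For $j\ge1$, (A.5) and (A.6) show that its second term equals

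$$T^{-1}\operatorname{tr}\{\tilde Q\tilde A^j(F\tilde\Gamma_0-\tilde\Gamma_0F^\top)\}=s_j-\theta_j+O(\alpha\rho^j).$$

Moreover $(\nu*\beta)_j+s_j=(\nu*\gamma)_j=0$. Thus $w_j=-\theta_j+O(\alpha\rho^j)$, which proves (A.7).

Take the inner product of the matrix in (A.7) with $\mathcal H^{-1}N_k$, whose operator norm is bounded. This gives $\sum_jK_{kj}\theta_j=-\langle B,N_k\rangle+O(\alpha)$. Finally, $\langle B,N_k\rangle=2(\beta*\gamma)_k+O(1/T)$. $\square$

**Proof of Theorem 3.** The case $T<p/2$ is trivial because $|\mu_k|\le1$. Otherwise $T$ and $p$ have the same order, and $r=m+p-T$. With $m$ as in step 1,

$$\alpha+(Tm)^{-1/2}\le C\psi_{\rm unc}\qquad\text{or}\qquad\alpha+m^{-1}\le C\psi_{\rm cor},$$

according to the case. Exponential tails beyond lag $J$ are $O(1/T)$.

*Cross-uncorrelated errors.* Let $d=\hat\gamma-\gamma$ and $e=(Tm)^{-1/2}$. Lemma 5 gives $E|d_l|\le Ce$ and $E|d|_1^2\le CJ^2e^2\le Ce$, where $|\cdot|_1$ is the $\ell^1$ norm. The event $|d|_1|\nu|_1\le1/2$ thus fails with probability at most $Ce$. On this event, $|\hat\nu-\nu+\nu*\nu*d|_1\le C|d|_1^2$. So $\hat\theta_k-s_k$ is a linear form in $d$, with deterministic coefficients of bounded absolute sum, plus $O(|d|_1^2)$. Theorem 1 and the truncation give the risk bound $C(\alpha+e)$.

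*General case.* Restrict $K$ and $\theta$ to indices $1,\dots,J$. The $N_k$ are orthogonal in the Frobenius inner product, with $\|N_k\|_F^2=2(T-k)$. So $K\succeq cI$ by Lemma 1.

We claim that the rows of $K^{-1}$ are bounded in $\ell^1$. By (2.3) and Lemma 1(b), $\|N_i-\mathcal HN_i\|\le C(\varrho^i+1/T)$. Therefore $K_{ij}=\langle N_i,N_j\rangle+O(\varrho^{\max(i,j)}+1/T)$, and so

$$|K_{ij}|\le C(\varrho^{|i-j|}+J/T).$$

Let $D_k$ be diagonal with entries $1+\delta|j-k|$. Bounding row and column sums gives $\|D_kKD_k^{-1}-K\|\le C\delta$. For a small constant $\delta$, the vector $D_kK^{-1}e_k=(D_kKD_k^{-1})^{-1}e_k$ is thus bounded in $\ell^2$. Cauchy–Schwarz proves the claim.

Let $z=\hat b-\hat K\theta$ and $e=\alpha+1/m$. Theorem 2, Lemma 5, $|\theta_j|\le C\rho^j$ and $|\hat\gamma_l|\le1$ give $E|z_j|\le Ce$ and $Ez_j^2\le CJ^2e^2$. The event $\|\hat K-K\|\le\frac12\|K^{-1}\|^{-1}$ fails with probability at most $CJ^2/m^2\le Ce$. On this event,

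$$|\hat\theta_k-\theta_k|\le|e_k^\top K^{-1}z|+C\|\hat K-K\|\,|z|.$$

The right side has mean at most $Ce+CJ^{5/2}e/m\le Ce$. $\square$

**Proof of Theorem 4.** We use Le Cam's two-prior bound. Suppose $\mu_k$ is constant under each of two priors, the two values differ by $\Delta$, and the laws of the data are within $3/4$ in total variation. Then the minimax risk is at least $\Delta/8$.

*Reduction.* In this proof $r$ is an integer with $(p-T)_+\le r\le p$. Let $z_t^{(1)}$ consist of $p-r$ independent AR(1) series with coefficient $-\rho$ and unit innovation variance. Let $z_t^{(2)}$ be an independent $r$-variate process that depends on the hypothesis. Denote the data matrices by $Z^{(1)},Z^{(2)}$. Set

$$y_t=\big(z_t^{(1)},\;Oz_t^{(2)}+\varsigma Mz_t^{(1)}\big),$$

where $O$ is uniform on $SO(r)$ and $M$ is a standard Gaussian matrix. This invertible map preserves each class and each $\mu_k$.

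Let $V$ be a basis of the null space of $Z^{(1)}$, which has dimension $d=T-p+r$. The component of $OZ^{(2)}$ in the row space of $Z^{(1)}$ only translates $\varsigma M$. Its effect in total variation vanishes as $\varsigma\to\infty$, by dominated convergence. It therefore suffices to show that the two laws of $(Z^{(1)},V,OZ^{(2)}V)$ are within $1/2$.

*The term $(p-T)_+/p$.* If $T<p$, take $r=p-T$. Then $d=0$ and the two laws coincide. Let $z^{(2)}$ consist of independent AR(1) series, all with coefficient $0$ or all with coefficient $\rho$. This gives $\Delta=\rho^k(p-T)/p$.

*Set-up for the other terms.* The minimax risk is nonincreasing in $T$, so we may assume $p\le T\le2p$. Take

$$r=2\lfloor\tfrac12\max(T-p,p^{b})\rfloor,$$

with $b=1/3$ for $\mathcal P_{\rm unc}$ and $b=1/2$ for $\mathcal P_{\rm cor}$. Then $d\le3r$.

Let $G_0$ be the tridiagonal precision matrix of a row of $Z^{(1)}$. We can take $V=G_0^{1/2}U$, with $U$ a uniform orthonormal $d$-frame. Put $g_l=T^{-1}\operatorname{tr}(L_lG_0)$. Then $g_0\ge1$, $g_{\pm1}=\rho(T-1)/T$, and the other $g_l$ vanish. Let $\Delta_l=V^\top L_lV-g_lI$. For fixed unit vectors $x,x'$, (F2) shows that $x^\top\Delta_lx'$ is centred and sub-Gaussian with variance proxy $C/T$. A net argument gives $E\|\Delta_l\|\le C\sqrt{d/T}$. Hence, with probability at least $9/10$,

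$$\sum_l(1+|l|)\rho^{|l|}\|\Delta_l\|\le C\sqrt{r/T}.\tag{A.8}$$

We condition on $(Z^{(1)},V)$ in this event.

Given an $r$-variate process with autocovariances $\Gamma_l$, let $Q_0^{-1}=\sum_lg_l\Gamma_l$. We take $z^{(2)}$ to be $Q_0^{1/2}$ times that process. With $C_l=Q_0^{1/2}\Gamma_lQ_0^{1/2}$,

$$\operatorname{var}(Z^{(2)}V)=I+\sum_lC_l\otimes\Delta_l .\tag{A.9}$$

Put $a_1=\rho/2$, $a_2=a_1+\delta$ and $\varphi_i=g_0+2g_1a_i$, with $\delta$ small. Every process used below has a diagonal autoregressive matrix with entries in $\{a_1,a_2\}$, and $cI\preceq\Gamma_0\preceq CI$. Thus $\Gamma_l=a_1^{|l|}\Gamma_0+O(\delta|l|\rho^{|l|})$ and $Q_0^{-1}=\varphi_1\Gamma_0+O(\delta)$. It follows that

$$\|C_l-\varphi_1^{-1}a_1^{|l|}I\|\le C\delta(1+|l|)\rho^{|l|}.\tag{A.10}$$

These processes have spectral densities bounded below, so the matrix (A.9) is at least $cI$.

*Cross-uncorrelated errors.* Use $r$ independent unit-variance series, all with coefficient $a_1$ or all with coefficient $a_2$. By (A.8) and (A.10), the two matrices (A.9) differ by at most $C\delta\sqrt{r/T}$ in operator norm. The Kullback–Leibler divergence is thus at most $Crd\,\delta^2r/T$. This is small for $\delta=c_1(T/r^3)^{1/2}$, with $c_1$ a small constant. Then $\Delta=r(a_2^k-a_1^k)/p\ge c_k(pr)^{-1/2}$, as required.

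*Cross-correlated errors.* Take $\delta=c_1\sqrt T/r$. Under the first hypothesis, use $r/2$ independent pairs. Each pair has coefficients $(a_1,a_2)$, unit variances and contemporaneous correlation $s\in[0,s_0]$. Its innovations have correlation at most $s/(1-\rho^2)$, so A3 holds for a small constant $s_0$.

With $\bar\varphi=(\varphi_1+\varphi_2)/2$, each block of $Q_0^{-1}$ has diagonal $(\varphi_1,\varphi_2)$ and off-diagonal entry $s\bar\varphi$. Inverting it gives

$$\operatorname{tr}C_l=\frac r2\Big\{(1+w)\frac{a_1^{|l|}}{\varphi_1}+(1-w)\frac{a_2^{|l|}}{\varphi_2}\Big\},\qquad w=w(s)=\frac{s^2\bar\varphi\,g_1\delta}{\varphi_1\varphi_2-s^2\bar\varphi^2}.$$

Here $w(s_0)$ has order $\delta$, and $r\delta\to\infty$. By continuity, choose $s$ so that $j=rw(s)/2$ equals $\lfloor rw(s_0)/2\rfloor$.

Under the second hypothesis, use independent unit-variance series: $r/2+j$ with coefficient $a_1$ and $r/2-j$ with coefficient $a_2$. The two hypotheses then have exactly the same $\operatorname{tr}C_l$ at every lag, while

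$$\Delta=j(a_2^k-a_1^k)/p\ge c_kr\delta^2/p\ge c_k/r .$$

We compare both laws of $OZ^{(2)}V$ with the common reference $N(0,I_r\otimes H)$, where $H=I+\sum_lr^{-1}\operatorname{tr}(C_l)\Delta_l\succeq cI$. After whitening by $H$, the covariance (A.9) becomes $I+\mathcal E$, with

$$\mathcal E=\sum_l\{C_l-r^{-1}\operatorname{tr}(C_l)I\}\otimes H^{-1/2}\Delta_lH^{-1/2}.$$

By (A.8) and (A.10), $\|\mathcal E\|\le Cc_1r^{-1/2}$. Let $\mathcal E_O=(O\otimes I)\mathcal E(O\otimes I)^\top$. Gaussian integration gives the chi-square divergence of the mixture from the reference:

$$1+\chi^2=E_O\det(I-\mathcal E\mathcal E_O)^{-1/2}\le E_O\exp\{\tfrac12\operatorname{tr}(\mathcal E\mathcal E_O)+Crd\|\mathcal E\|^4\}.$$

The second term in the exponent is at most $Cc_1^4$. The first has mean zero, because the left factors in $\mathcal E$ are traceless. Its Lipschitz constant in $O$ is at most $\sqrt d\,\|\mathcal E\|\|\mathcal E\|_F\le Cc_1^2\sqrt r$. By (F2), $1+\chi^2\le e^{Cc_1^4}$.

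For small $c_1$, both mixtures are thus within $1/10$ of the reference in total variation. Adding the probability that (A.8) fails leaves a distance below $1/2$. The three bounds together prove the theorem. $\square$

**Proof of Corollary 1.** The stated loss bounds the error of the implied estimator of $\mu_1$, so necessity follows from Theorem 4.

Conversely, use at most $2p$ observations. If $\liminf T/p\ge1$, then $\psi_{\rm cor}\to0$. Choose $\hat\lambda\in[-1,1]^p$ to minimize

$$\sum_{k\le J}2^{-k}\Big|p^{-1}\sum_i\hat\lambda_i^k-\hat\mu_k^{\rm cor}\Big|.$$

By Theorem 3, $\sum_{k\ge1}2^{-k}|p^{-1}\sum_i\hat\lambda_i^k-\mu_k|$ tends to zero in mean, uniformly over the class. This moment metric and the Wasserstein-1 metric induce the same topology on the compact set of probability measures on $[-1,1]$, so they are uniformly equivalent. The Wasserstein-1 distance between the two empirical measures is the stated loss. $\square$
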